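\documentclass[11pt]{amsart}

\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{dsfont}

\numberwithin{equation}{section}

\newcommand{\1}{\mathds{1}}
\newcommand\dd{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cof}{\mathrm{cof}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The Gaussian kinematic formula as an upper bound]{The Gaussian kinematic formula as an upper bound for excursion probabilities on spheres, tori and convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

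\begin{abstract}
We prove that the Gaussian kinematic formula for the expected Euler characteristic bounds the excursion probability from above, with no remainder term, for the distance from a Gaussian vector field to a closed convex set containing the origin.
This includes Gaussian, chi-square and chi-bar-square fields.
The parameter space is a product of round spheres of radius at least one and a compact convex set, the components of the field are independent, centered, of unit variance and $1$-Lipschitz in mean square, and the level exceeds an explicit constant depending only on the dimensions.
For Gaussian and chi-square fields on products of such spheres, which include rectangular tori, the Euler characteristic threshold is valid at every significance level.
The condition on the radii cannot be dropped.
The proof combines a Gaussian shift of negative variance, hyperbolic polynomials and an obstacle problem.
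\end{abstract}

\maketitle

\section{Introduction}

Let $X_1(x),\ldots,X_k(x)$ be independent centered Gaussian random fields with continuous paths on
\begin{equation}
\label{T}
 T=D\times S_1\times\cdots\times S_p,
\end{equation}
where $D\subset\R^q$ is compact and convex, and $S_i$ is a round sphere of dimension $n_i\ge1$ and radius $R_i\ge1$.
Either kind of factor may be absent, and $d=q+\sum n_i\ge1$.
A rectangular torus with all sides at least $2\pi$ is of this form.
We assume that
\begin{equation}
\label{lip}
 \E[X_l(x)^2]=1,\qquad \E\bigl[(X_l(x)-X_l(y))^2\bigr]\le\dist(x,y)^2,
\end{equation}
where $\dist$ is the distance of the Riemannian product.
A smooth field of unit variance satisfies (\ref{lip}) if it \textit{induces the metric} of $T$, that is, if its gradient has identity covariance.

For a closed convex set $\cC\subset\R^k$ containing the origin, let
\[
 Y(x)=\dist\bigl((X_1(x),\ldots,X_k(x)),\cC\bigr),\qquad
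 \Psi(\nu)=\Pr(Y(x)>\nu)\quad(\nu>0).
\]
The field $Y^2$ is the likelihood ratio statistic for the hypothesis that the mean vector at $x$ lies in $\cC$.
The half-line $\cC=(-\infty,0]$ gives the excursions of a Gaussian field, $\cC=\{0\}$ gives a chi-square field \cite{Worsley:1994}, and a cone gives a chi-bar-square field \cite{Taylor-Worsley:2013}.
The $p$-value $\Pr(\max_T Y>\nu)$ is commonly replaced by
\begin{equation}
\label{gkf}
 E(\nu)=\sum_{j=0}^d\frac{L_j(T)}{(2\pi)^{j/2}}\Bigl(-\frac{\dd}{\dd\nu}\Bigr)^j\Psi(\nu).
\end{equation}
Here $L_j(T)$ are the Lipschitz-Killing curvatures.
With $V_j(D)$ the intrinsic volumes and $\xi\sim\mathcal N(0,1)$, they are given by
\begin{equation}
\label{lk}
 \sum_{j=0}^d\frac{L_j(T)}{(2\pi)^{j/2}}\lambda^j
 =\Biggl(\sum_{j=0}^q\frac{V_j(D)}{(2\pi)^{j/2}}\lambda^j\Biggr)
 \prod_{i=1}^p\frac{|S_i|}{(2\pi)^{n_i/2}}\E\bigl[(\lambda+\xi/R_i)^{n_i}\bigr].
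\end{equation}
For identically distributed fields inducing the metric, and under regularity conditions, the Gaussian kinematic formula states that $E(\nu)$ is the expected Euler characteristic of $\{Y\ge\nu\}$ \cite{Taylor:2006,Adler-Taylor:2007}.

Takemura and Kuriki \cite{Takemura-Kuriki:2002} and Taylor, Takemura and Adler \cite{TTA:2005} showed that, for regular Gaussian fields, the relative error of this replacement is exponentially small as $\nu\to\infty$.
However, these results do not give the sign of the error, and the rate depends on more than the induced metric.
They therefore do not show that a test based on $E(\nu)$ has its nominal size.

On an interval, the inequalities of Rice and Naiman \cite{Naiman:1986} give the sign.
When $d\ge2$, a nonempty excursion set can have zero or negative Euler characteristic, and counting crossings no longer suffices.
Aza\"is and Wschebor \cite{Azais-Wschebor:2008} bounded the density and the tail of a Gaussian maximum by counting critical points, and noted that no similar inequality was known for the Euler characteristic approximation.
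The record method gives better bounds for $d=2,3$ \cite{Mercadier:2006,Azais-Pham:2013}.
These bounds exceed $E(\nu)$ by a positive term involving fourth spectral moments, which can be arbitrarily large under (\ref{lip}).
For a Gaussian field on a convex set, the Wills functional gives bounds in terms of the $V_j(D)$ alone, but they concern exponential moments of the maximum \cite{Vitale:1996,Mourtada:2023}.

In this paper, we prove that no additional term is needed.
Under (\ref{T}) and (\ref{lip}),
\begin{equation}
\label{intro}
 \Pr\Bigl(\max_{x\in T}Y(x)>\nu\Bigr)\le E(\nu)\qquad\mbox{for all positive }\nu\ge z_{d,k},
\end{equation}
where $z_{d,k}$ is the largest zero of the $d$th derivative of $\nu^{k-1}e^{-\nu^2/2}$.
For example, $z_{2,1}=1$ and $z_{3,1}=\sqrt3$.
For Gaussian and chi-square fields on a product of spheres of radius at least one, more is true: for \textit{every} $\alpha\in(0,1)$, the largest root of $E(\nu)=\alpha$ is a critical value of size at most $\alpha$.
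This covers all smooth isotropic Gaussian fields on the celestial sphere that have no monopole.
On an odd-dimensional sphere of radius less than one, (\ref{intro}) can fail at every level.
We make no claim for other metrics, or for $t$ and $F$ fields, whose acceptance regions are not convex.

Our starting point is the work of Kuriki, Matsubara and Iso \cite{KMI:2026} on the expected number density $f_{m,d}(\nu)$ of critical points of index $m$.
They evaluate expected determinants of Hessians by allowing a Gaussian multiple of the identity to have negative variance.
We use the same device to write the Euler number density as a polynomial in the Hessian of a \textit{variable} threshold.
This polynomial is hyperbolic, and it singles out a convex class of thresholds, which we call admissible.

The proof has two parts.
First, we reveal the field in small increments and subtract them from the threshold.
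Whenever the threshold ceases to be admissible, it is replaced by its largest admissible minorant.
In the limit, this does not increase the conditional expected Euler characteristic.
Second, we show that such a minorant exists as long as that expectation is less than one.
This part is global, and it is false on a short circle.
We prove it by filling each sphere with a hemisphere.
The conclusion is analogous to Shearer's form of the local lemma \cite{Shearer:1985}, in which an alternating sum bounds a probability until the sum first vanishes.

The paper is organized as follows.
Section \ref{sec:preliminary} introduces the hyperbolic polynomial and the admissible thresholds.
Section \ref{sec:main} proves the inequality for variable thresholds (Theorem \ref{thm:comparison}), deduces (\ref{intro}) (Theorem \ref{thm:main}), and compares the bound with the expected number of local maxima.
The Appendix contains the global part of the proof and a limit formula for convex sets.

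\section{Preliminary}
\label{sec:preliminary}

In this section, $M=S_1\times\cdots\times S_p$ is a product of spheres with $R_i\ge1$, and $n=\dim M$.
Tensors are written as matrices in an orthonormal frame, and $A\succeq0$ means that $A$ is positive semi-definite.
The density and the distribution function of $\mathcal N(0,1)$ are denoted by $\phi$ and $\Phi$.
Constants may depend on $M$ and change from line to line.

\subsection{An expected determinant with negative variance}

Let $\Pi_i$ be the orthogonal projection onto the tangent space of $S_i$, and let $\kappa_i=R_i^{-2}$.
Put also $\Pi_0=I$ and $\kappa_0=-1$.
With $\xi_0,\ldots,\xi_p$ independent $\mathcal N(0,1)$, define for a symmetric matrix $A$
\[
 \Xi=\sum_{i=0}^p\sqrt{\kappa_i}\,\xi_i\Pi_i,\qquad
 P(A,s)=\E[\det(A+s\Xi)],\qquad P(A)=P(A,1).
\]
The polynomial $P(A,s)$ is real, homogeneous of degree $n$, and even in $s$.
The gradient of $P(A)$ is $P'(A)=\E[\cof(A+\Xi)]$, where $\cof$ is the cofactor matrix.
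On a unit sphere, $P(A)=\det A$.
On a torus, $P(tI)=\E[(t+\sqrt{-1}\,\xi_0)^n]$ is the Hermite polynomial $H_n(t)$.

\begin{lemma}
\label{lem:cone}
For real $A$ and $s$, the polynomial $t\mapsto P(A-tI,s)$ has only real zeros.
Let $\ell(A)$ be its smallest zero when $s=1$, and let $\Gamma=\{A\mid\ell(A)\ge0\}$.
\begin{itemize}
\item[(a)] $\Gamma$ is closed and convex. If $A\in\Gamma$, then $A\succeq0$, and $A+A'\in\Gamma$ for all $A'\succeq0$.
\item[(b)] $P((1-\beta)A+\beta A')\ge(1-\beta)^nP(A)$ for $A,A'\in\Gamma$ and $0\le\beta\le1$.
\item[(c)] For $A\in\Gamma$ and any vector $e$, the polynomials $P(A+tI)$ and $e^\top P'(A+tI)e$ in $t$ have nonnegative coefficients. In particular, $P(A)\ge0$ and $P'(A)\succeq0$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a polynomial in $t_1,\ldots,t_p$ stable if it has no zeros with all $\mathrm{Im}\,t_i>0$.
The polynomial $f=\det(A+\sum_{i\ge1}t_i\Pi_i)$ is stable, and
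\[
 P\Bigl(A+\sum_{i\ge1}t_i\Pi_i,s\Bigr)
 =\exp\Bigl(-\frac{s^2}{2}\sum_{i,j\ge1}(1-\kappa_i\delta_{ij})\partial_i\partial_j\Bigr)f.
\]
For $c\ge0$, the operator $1-c\,\partial_i\partial_j$ preserves stability, also when $i=j$ \cite{Lieb-Sokal:1981,Borcea-Branden:2010}.
By Hurwitz's theorem, so does $\exp(-c\,\partial_i\partial_j)$.
Since $\kappa_i\le1$, the left-hand side is stable.
Taking all $t_i$ equal proves the first assertion.

Thus $P(A,s)$ is hyperbolic in the direction $(I,0)$.
By G\aa rding's theorem \cite{Garding:1959}, the set of pairs $(A,s)$ for which all the zeros are nonnegative is a closed convex cone, on which $P^{1/n}$ is concave.
Its section at $s=1$ is $\Gamma$, its section at $s=0$ is $\{A\succeq0\}$, and it is invariant under $s\mapsto-s$.
This gives (a) and (b).

For $A\in\Gamma$, the monic polynomial $P(A+tI)$ has nonpositive zeros, hence nonnegative coefficients.
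By (a), the same is true for
\[
 P(A+\tau ee^\top+tI)=P(A+tI)+\tau\,e^\top P'(A+tI)e\qquad(\tau\ge0).
\]
Letting $\tau\to\infty$ completes (c).
\end{proof}

We denote by $z\ge0$ the largest zero of $P(tI)$.
Then $\nu I\in\Gamma$ if and only if $\nu\ge z$.

\subsection{The Euler characteristic functional}

For $g\in C^{1,1}(M)$, let
\[
 A_g=\nabla^2g+gI,\qquad
 \omega_g=(2\pi)^{-(n+1)/2}e^{-(g^2+|\nabla g|^2)/2},\qquad
 \mu_g=\omega_gP(A_g),
\]
and
\begin{equation}
\label{Q}
 Q(g)=1-\int_0^\infty\int_M\mu_{g+t}\,\dd x\,\dd t.
\end{equation}
For smooth $g$ and a regular field $X$ inducing the metric, the Kac-Rice formula identifies $1-Q(g)$ with the expected Euler characteristic of $\{X\ge g\}$; see (\ref{gauss}) below.
The proofs use only the definition (\ref{Q}).

\begin{lemma}
\label{lem:variation}
For $g,v\in C^{1,1}(M)$,
\begin{align}
\label{first}
 \frac{\dd}{\dd s}Q(g+sv)\Big|_{s=0}&=\int_Mv\mu_g\,\dd x,\\
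\label{second}
 \frac{\dd^2}{\dd s^2}Q(g+sv)\Big|_{s=0}
 &=\int_M\omega_g\Bigl\{\bigl(\tr P'(A_g)-gP(A_g)\bigr)v^2-\nabla v^\top P'(A_g)\nabla v\Bigr\}\,\dd x.
\end{align}
\end{lemma}

\begin{proof}
We may assume that $g$ and $v$ are smooth, by an approximation in $C^1$ in which the Hessians converge boundedly almost everywhere.
Write $A=A_g$ and $S=A+\Xi$.
The Ricci identity on $M$ reads
\[
 \nabla_bA_{ce}-\nabla_eA_{cb}
 =-\sum_{i=0}^p\kappa_i\bigl\{(\Pi_i\nabla g)_b(\Pi_i)_{ce}-(\Pi_i\nabla g)_e(\Pi_i)_{cb}\bigr\}.
\]
The $\Pi_i$ are parallel, and $\partial^2\det S/\partial S_{ab}\partial S_{ce}$ is skew-symmetric in $(b,e)$.
Hence
\[
 \dv(\cof S)=-\sum_{i=0}^p\kappa_i(\partial_{\Pi_i}\cof)(S)\,\Pi_i\nabla g,
\]
where $\partial_{\Pi_i}$ is the derivative in the direction $\Pi_i$.
Taking expectations and integrating by parts in each $\xi_i$, we get
\[
 \dv P'(A)=-\E[\cof(S)(S-A)]\nabla g=-P(A)\nabla g+P'(A)A\nabla g.
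\]
Since $\nabla\omega_g=-\omega_gA\nabla g$, this says that $\dv(\omega_gP'(A))=-\mu_g\nabla g$.
Therefore the derivative of $\mu_{g+sv}$ at $s=0$ is
\begin{align*}
 \mathcal L_gv&=\omega_g\tr(P'(A)A_v)-\mu_g(gv+\nabla g^\top\nabla v)\\
 &=\dv\bigl(\omega_gP'(A)\nabla v\bigr)+\omega_g\bigl(\tr P'(A)-gP(A)\bigr)v,
\end{align*}
and $\mathcal L_g$ is a symmetric operator.
In particular,
$\int\mathcal L_{g+t}v=\int v\,\mathcal L_{g+t}1=\frac{\dd}{\dd t}\int v\mu_{g+t}$.
Integration over $t>0$ gives (\ref{first}).
The second derivative is $\int v\,\mathcal L_gv$, which is (\ref{second}).
\end{proof}

\subsection{Admissible thresholds}

The group $\prod SO(n_i+1)$ acts transitively on $M$ and preserves $\Gamma$.
For a smooth probability density $\rho$ on this group and a continuous function $g$ on an open set $U\subset M$, let
\[
 (g*\rho)(x)=\int g(\sigma x)\rho(\sigma)\,\dd\sigma.
\]
This is defined and smooth at the points $x$ such that $\sigma x\in U$ for all $\sigma$ in the support of $\rho$.
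We call $g$ \textit{admissible} on $U$ if, for every $\rho$, we have $A_{g*\rho}\in\Gamma$ at these points.
If $U$ is not mentioned, then $U=M$.
We use the following facts.

\begin{itemize}
\item[(A1)] Admissibility is a local property. It is preserved by convex combinations, by the group action, by locally uniform limits, and by adding $\psi\in C^{1,1}$ with $A_\psi\succeq0$. A function $g\in C^{1,1}$ is admissible if and only if $A_g\in\Gamma$ almost everywhere.
\item[(A2)] The maximum of two admissible functions is admissible.
\item[(A3)] An admissible function satisfies $g''+g\ge0$ along unit-speed geodesics, in the sense of distributions. Hence, if $|g|\le K$ on a ball, then $g$ is Lipschitz on the concentric ball of half the radius, with a constant depending only on $K$ and the radius.
\end{itemize}

Indeed, (A1) and (A3) follow from Lemma \ref{lem:cone}(a); for locality, split $\rho$ by a partition of unity.
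For (A2), we may assume that the two functions $g_1,g_2$ are smooth.
Then $g=\varepsilon\log(e^{g_1/\varepsilon}+e^{g_2/\varepsilon})$ satisfies $A_g\succeq\theta A_{g_1}+(1-\theta)A_{g_2}$ with $\theta=e^{(g_1-g)/\varepsilon}\in(0,1)$, and we let $\varepsilon\to0$.

Let $\cA$ be the set of admissible functions in $C^{1,1}(M)$.

\begin{lemma}
\label{lem:basic}
Let $g\in\cA$ and $K\ge1$.
\begin{itemize}
\item[(a)] If $g\le g'\in\cA$, then $Q(g)\le Q(g')\le1$.
\item[(b)] $Q(g)\le\Phi(\min g)$.
\item[(c)] If $g\ge-K$, then $\int_M\mu_g\,\dd x\le C_K$.
\item[(d)] If $|g|\le K$ and $\Vert v\Vert_{C^2}\le K$, then $Q((1+a)g+bv+c)$ and its derivatives in $(a,b,c)$ up to order three are bounded by $C_K$ on $[0,1]\times[-1,1]\times[-2,2]$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) follows from (\ref{Q}) and (\ref{first}), since $\cA$ is convex and $\mu_g\ge0$ on $\cA$.

(b) Let $x^0$ be a minimum point of $g$.
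Put $\psi=\sum\psi_i$, where $\psi_i=\frac12\Vert x_i-x^0_i\Vert^2$ is half the squared chordal distance in $S_i$.
Then $A_\psi=\sum_{i\ge1}(1-\kappa_i\psi_i+\psi)\Pi_i\succeq I$, so $Q(g)\le Q(g+\Lambda\psi)$ for $\Lambda>0$.
At the point with normal coordinates $y/\Lambda$ around $x^0$,
\[
 \Lambda^{-n}\mu_{g+\Lambda\psi+t}\longrightarrow\phi(g(x^0)+t)\,(2\pi)^{-n/2}e^{-|y|^2/2}\qquad(\Lambda\to\infty).
\]
Fatou's lemma gives $\liminf\{1-Q(g+\Lambda\psi)\}\ge1-\Phi(g(x^0))$.

(c) The function $g'=\frac12g+\frac12(K+2z)$ is in $\cA$, and $g'\ge z$.
By Lemma \ref{lem:cone}(b) and $\phi(g/2+a)\ge e^{-a^2}\phi(g)$, we have $\mu_g\le C_K\mu_{g'+t}$ for $0\le t\le1$.
Thus $\int\mu_g\le C_K(1-Q(g'))\le C_K(1-Q(z))$.

(d) By (a) and (c), $1\ge Q(g)\ge Q(g+K+z)-C_K\ge Q(z)-C_K$.
Let $S=(1+a)A_g+bA_v+cI$, and choose a constant $L\ge z$ with $\Vert bA_v+cI\Vert\le L$.
Then $S+LI\in\Gamma$, and Lemma \ref{lem:cone}(c) and (b) give
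\[
 |P(S)|\le P(S+2LI)\le P(2A_g+3LI)\le2^nP(A_g+2LI).
\]
Since $P(S)$ is a polynomial of degree at most $n$ in $(a,b,c)$, its derivatives satisfy the same bound up to a constant.
By (A3), $\nabla g$ is bounded.
Hence $\mu_{(1+a)g+bv+c}$ and its first two derivatives are bounded by $C_K\mu_{g+2L}$.
Now apply (\ref{first}) and (c).
\end{proof}

\section{Main results}
\label{sec:main}

We shall show that $Q(h)$ is a lower bound for the probability that the field stays below an admissible threshold $h$.
Section \ref{subsec:envelope} estimates the cost of restoring admissibility, and Section \ref{subsec:comparison} proves the lower bound.
In Section \ref{subsec:kinematic}, a suitable choice of $M$ and $h$ yields (\ref{intro}).

\subsection{The admissible envelope}
\label{subsec:envelope}

For a function $f$ on $M$, let $\hat f$ be the supremum of the admissible functions that are at most $f$.
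The next lemma adapts two ideas from pluripotential theory: regularity by averaging over automorphisms \cite{Bedford-Taylor:1976}, and the orthogonality relation used in \cite{Berman-Boucksom:2010} to differentiate the energy of an envelope.

\begin{lemma}
\label{lem:envelope}
Let $f\in C^{1,1}(M)$, and suppose that $g_0<f$ for some admissible $g_0$.
Then $\hat f\in\cA$, and $\mu_{\hat f}=0$ almost everywhere on $\{\hat f<f\}$.
\end{lemma}

\begin{proof}
The admissible functions between $g_0$ and $f$ are uniformly Lipschitz, and they are closed under maxima and uniform limits.
Hence $\hat f$ is admissible.

Each unit-speed geodesic is an orbit of a one-parameter group of rotations $\sigma_t$ whose generator is bounded by a constant.
We have $\frac12(f\circ\sigma_t+f\circ\sigma_{-t})\le f+Ct^2$ on $M$.
For small $t$ and $\theta=Ct^2/\min(f-g_0)$, the admissible function
\[
 \tfrac12(1-\theta)(\hat f\circ\sigma_t+\hat f\circ\sigma_{-t})+\theta g_0
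\]
is at most $f$, hence at most $\hat f$.
The second derivatives of $\hat f$ along geodesics are therefore bounded above.
They are bounded below by (A3), so $\hat f\in C^{1,1}$.

Suppose that $\hat f<f$ and $\ell(A_{\hat f})>0$ at a point where $\nabla\hat f$ is differentiable.
In normal coordinates $y$, add $\varepsilon(r^2-2|y|^2)$ to the second-order Taylor polynomial of $\hat f$.
For small $\varepsilon$ and then small $r$, the result is admissible and less than $f$ near $\{|y|\le r\}$.
It is less than $\hat f$ on $\{|y|=r\}$ and greater than $\hat f$ at $y=0$.
Taking its maximum with $\hat f$ on this ball contradicts the definition of $\hat f$.
Thus $\ell(A_{\hat f})=0$, and so $P(A_{\hat f})=0$, almost everywhere on $\{\hat f<f\}$.
\end{proof}

\begin{lemma}
\label{lem:cost}
Let $f$ be as in Lemma \ref{lem:envelope}, and let $0<\delta\le1$.
If $|f|\le K$, $f+\delta\in\cA$ and $f-\hat f\le\delta$, then
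\[
 Q(f)-Q(\hat f)\le C_K\,\delta\,\bigl\{Q(f+2)-Q(\hat f+2)\bigr\}.
\]
\end{lemma}

\begin{proof}
Put $w=f-\hat f$, $f_\beta=\hat f+\beta w$, $F(\beta)=Q(f_\beta)$ and $G(\beta)=Q(f_\beta+2)$ for $0\le\beta\le1$.
Then $G'\ge0$, and $F'(0)=0$ by (\ref{first}) and Lemma \ref{lem:envelope}.

The matrix $A=A_{f_\beta}$ satisfies $A+\delta I\in\Gamma$.
Expanding around $A+\delta I$ and using Lemma \ref{lem:cone}(c), we get $P'(A)\succeq-\delta P'(A+2I)$ and
\[
 |P(A+tI)|\le P(A+2I),\qquad|\tr P'(A+tI)|\le nP(A+2I)\qquad(0\le t\le2).
\]
Moreover, $\omega_{f_\beta}\le C_1\omega_{f_\beta+2}$, where $C_1$ depends only on $K$.
By (\ref{second}), the gradient terms in $F''+C_1\delta G''$ have a nonpositive sum.
Hence
\[
 F''+C_1\delta G''\le C\int_Mw^2\mu_{f_\beta+2}\,\dd x\le C\delta G'.
\]
Integrating, we obtain $F'(\beta)\le C_1\delta G'(0)+C\delta\{G(1)-G(0)\}$.

By (A3), the functions $\omega_{f_\beta+2}$ lie between positive constants.
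Lemma \ref{lem:cone}(b) then gives $G'(\beta)\ge C^{-1}(1-\beta)^nG'(0)$, so $G'(0)\le C\{G(1)-G(0)\}$.
A second integration completes the proof.
\end{proof}

To use these lemmas we need an admissible function strictly below the threshold.
Such a function need not exist.
For example, there is none below the constant $z$, since its average over the group would be an admissible constant less than $z$.
The following proposition, proved in Appendix \ref{subsec:lowering}--\ref{subsec:filling}, shows that this can happen only when $Q\le0$.

\begin{proposition}
\label{prop:room}
Suppose that all $R_i>1$.
For each $\eta>0$ there are constants $c,K>0$ such that every $g\in\cA$ with $Q(g)\ge\eta$ has an admissible minorant $g'$ with $-K\le g'\le g-c$.
\end{proposition}

\subsection{The inequality for variable thresholds}
\label{subsec:comparison}

\begin{theorem}
\label{thm:comparison}
Let $M$ be a product of spheres of radius at least one, and let $X$ be a centered continuous Gaussian field on $M$ satisfying (\ref{lip}).
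Then, for every $h\in\cA$,
\begin{equation}
\label{comparison}
 \Pr\bigl(X(x)\le h(x)\ \mbox{for all }x\in M\bigr)\ge Q(h).
\end{equation}
\end{theorem}

\begin{proof}
Step 1: reductions.
If all the radii are multiplied by a number slightly greater than one, (\ref{lip}) still holds.
For a fixed $\varepsilon>0$, the threshold $h+\varepsilon$ remains admissible, and $Q$ depends continuously on the radii.
We may therefore assume that all $R_i>1$.

Write $X(x)=\sum_l\varphi_l(x)\xi_l$ with $\xi_l$ independent $\mathcal N(0,1)$.
The map $\varphi=(\varphi_l)$ is $1$-Lipschitz with values in the unit sphere of $\ell^2$.
Smoothing it over the group and keeping finitely many coordinates gives a smooth $1$-Lipschitz map $\bar\varphi$ within $\varepsilon$ of $\varphi$.
The map
\[
 \bigl((1-\varepsilon)\bar\varphi/|\bar\varphi|,\sqrt{1-(1-\varepsilon)^2}\bigr)
\]
is smooth, $1$-Lipschitz and of norm one.
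The corresponding fields converge to $X$ in finite-dimensional distributions.
By the portmanteau theorem on finite subsets of $M$, it suffices to prove (\ref{comparison}) for them.
Thus we assume that the sum is finite and that $\varphi$ is smooth.

Let $v_1,v_2,\ldots$ be independent copies of $v=\sum_l\pm\varphi_l$, with independent fair signs.
Then
\begin{equation}
\label{v}
 \E[v]=0,\qquad\E[v^2]=1,\qquad\Sigma:=\E[\nabla v\nabla v^\top]\preceq I.
\end{equation}

Step 2: the reflected process.
Fix $\eta\in(0,1)$ and $t>0$, and let $\varepsilon=t/N$ with $N$ large.
Starting from $h_0=g_0=h$, define
\[
 h_{j+1}=(1+\tfrac\varepsilon2)h_j-\sqrt\varepsilon\,v_{j+1},\qquad
 f_{j+1}=(1+\tfrac\varepsilon2)g_j-\sqrt\varepsilon\,v_{j+1},\qquad
 g_{j+1}=\hat f_{j+1}.
\]
Then $g_j\le h_j$.
By Kolmogorov's inequality, there is $K$, independent of $N$, such that the event $\mathcal B=\{\max_{j\le N}\max_Mh_j>K\}$ has probability at most $\eta$.
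We construct $g_j$ only up to the first time $\tau$ at which $Q(g_j)<\eta$, or $\max h_j>K$, or $j=N$.
Constants below are independent of $N$ and $j$.

Let $j<\tau$ and $g_j\in\cA$.
By Lemma \ref{lem:basic}(b), $\Phi^{-1}(\eta)\le g_j\le K$.
Hence $|f_{j+1}-g_j|\le C\sqrt\varepsilon$, and $f_{j+1}+C\sqrt\varepsilon\in\cA$ because $A_{g_j}\succeq0$.
Let $g'$ be the minorant of $g_j$ given by Proposition \ref{prop:room}.
For $\theta$ a large enough multiple of $\sqrt\varepsilon$, we have $(1-\theta)g_j+\theta g'<f_{j+1}$.
Thus $g_{j+1}\in\cA$ by Lemma \ref{lem:envelope}, and $f_{j+1}-g_{j+1}\le C\sqrt\varepsilon$.
By Lemma \ref{lem:cost},
\begin{equation}
\label{step}
 Q(g_{j+1})\ge Q(f_{j+1})-C_*\sqrt\varepsilon\,\{Q(f_{j+1}+2)-Q(g_{j+1}+2)\}.
\end{equation}

Step 3: the drift.
Let $\E_j$ be the conditional expectation given $v_1,\ldots,v_j$.
Taylor's formula, Lemmas \ref{lem:variation} and \ref{lem:basic}(d), and (\ref{v}) give
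\[
 \E_j[Q(f_{j+1})]=Q(g_j)+\frac\varepsilon2\int_M\omega_{g_j}\tr\bigl(P'(A_{g_j})(I-\Sigma)\bigr)\,\dd x+O(\varepsilon^{3/2}).
\]
Here the terms $\pm\frac\varepsilon2\int g_j\mu_{g_j}$ from (\ref{first}) and (\ref{second}) have cancelled.
The integral is nonnegative by Lemma \ref{lem:cone}(c).
In the same way, $\E_j[Q(f_{j+1}+2)]\le Q(g_j+2)+C\varepsilon$.
By (\ref{step}), the bounded process
\[
 Z_j=Q(g_j)-C_*\sqrt\varepsilon\,Q(g_j+2)
\]
satisfies $\E_j[Z_{j+1}]\ge Z_j-C\varepsilon^{3/2}$ for $j<\tau$.
Summing over at most $t/\varepsilon$ steps, we get
\[
 \E[Q(g_\tau)]\ge Q(h)-C\sqrt\varepsilon.
\]

Step 4: the limit.
By Lemma \ref{lem:basic}(b), $Q(g_\tau)\le\eta+\1_{\mathcal B}+\Phi(\min h_N)$.
By the central limit theorem in the span of the $\varphi_l$, the field $h_N$ converges in distribution to $e^{t/2}h-\sqrt{e^t-1}\,X$.
Hence
\[
 Q(h)\le2\eta+\E\Bigl[\Phi\Bigl(\min_M\bigl(e^{t/2}h-\sqrt{e^t-1}\,X\bigr)\Bigr)\Bigr].
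\]
If $X>h$ at some point, the minimum tends to $-\infty$ as $t\to\infty$.
Letting $t\to\infty$ and $\eta\to0$ proves (\ref{comparison}).
\end{proof}

\subsection{The Gaussian kinematic inequality}
\label{subsec:kinematic}

We first record how $Q$ behaves on products.
Let
\[
 W(S,\lambda)=\E\Bigl[\det\Bigl(S+\lambda I+\sum_{i\ge1}\sqrt{\kappa_i}\,\xi_i\Pi_i\Bigr)\Bigr].
\]
Since $\phi(t)\E[(t+\sqrt{-1}\,\xi_0)^j]=(-\partial_t)^j\phi(t)$, we have
\begin{equation}
\label{W}
 \phi(t)P(S+tI)=W(S,-\partial_t)\phi(t).
\end{equation}
Split the factors of $M$ into two groups, $M=M_1\times M_2$, and index the corresponding objects by $1$ and $2$.
For block diagonal $S$ we have $W=W_1W_2$.
Therefore, for $g=a(x_1)+h(x_2)$,
\begin{equation}
\label{product}
 1-Q(g)=\int_{M_1}\frac{e^{-|\nabla a|^2/2}}{(2\pi)^{\dim M_1/2}}
 \bigl[W_1(\nabla^2a,-\partial_t)m(t)\bigr]_{t=a}\,\dd x_1,\qquad m(t)=1-Q_2(h+t).
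\end{equation}
This also holds when $M_2$ is a point, with $Q_2=\Phi$.

\begin{theorem}
\label{thm:main}
Let $T$ be as in (\ref{T}), with all $R_i\ge1$.
Let $X_1,\ldots,X_k$ be independent centered continuous Gaussian fields satisfying (\ref{lip}), and let $\cC\subset\R^k$ be a closed convex set containing the origin.
Then $\Psi$ is smooth on $(0,\infty)$, and the following hold.
\begin{itemize}
\item[(i)] For every positive $\nu\ge z_{d,k}$,
\begin{equation}
\label{main}
 \Pr\Bigl(\max_{x\in T}Y(x)>\nu\Bigr)\le E(\nu).
\end{equation}
\item[(ii)] Suppose that $T$ has no factor $D$, and that $\cC=(-\infty,0]$ or $\cC=\{0\}$.
Then, for every $\alpha\in(0,1)$, the equation $E(\nu)=\alpha$ has a largest root $\nu_\alpha>0$, and (\ref{main}) holds for all $\nu\ge\nu_\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
Place $D$ in a cubic torus $\mathbb T^q$ with very long sides.
Folding each circle onto an interval and then projecting onto $D$ gives a $1$-Lipschitz retraction onto $D$.
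The fields thus extend to $T'=\mathbb T^q\times S_1\times\cdots\times S_p$, with (\ref{lip}) preserved.
Since the intrinsic volumes are continuous, we may replace $D$ by a slightly larger convex body with smooth boundary.

Suppose first that $k\ge2$, and that $\cC$ is compact with a smooth support function $h$ on the unit sphere $S^{k-1}$.
On $M=T'\times S^{k-1}$, define $X(x,\theta)=\sum_l\theta_lX_l(x)$.
This field has unit variance, and
\[
 \E\bigl[(X(x,\theta)-X(x',\theta'))^2\bigr]
 =|\theta-\theta'|^2+\sum_l\theta_l\theta_l'\,\E\bigl[(X_l(x)-X_l(x'))^2\bigr].
\]
Hence it satisfies (\ref{lip}).
Moreover, $Y(x)\le\nu$ if and only if $X(x,\theta)\le h(\theta)+\nu$ for all $\theta$.

By (\ref{W}), and since $P=\det$ on a unit sphere, the polynomial $P$ of $M$ satisfies
\[
 \phi(t)P(tI)=(-\partial_t)^q\prod_{i=1}^p\E\bigl[(-\partial_t+\xi/R_i)^{n_i}\bigr]\,\{t^{k-1}\phi(t)\}.
\]
The operator is a monic polynomial of degree $d$ in $-\partial_t$ with nonnegative coefficients.
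For $t>z_{d,k}$, the function $(-\partial_t)^j\{t^{k-1}\phi(t)\}$ is positive when $j=d$, and then for all $j\le d$ by integration from infinity.
Thus $z\le z_{d,k}$.
Since $h\ge0$ and $A_h\succeq0$, the threshold $h+\nu$ is admissible on $M$ for $\nu\ge z$.
So is $h+\nu+\Lambda\psi_D$ for $\Lambda>0$, where $\psi_D$ is the function of Lemma \ref{lem:convex}, which vanishes on $D$.
Theorem \ref{thm:comparison} gives
\begin{equation}
\label{wall}
 \Pr\Bigl(\max_TY>\nu\Bigr)\le1-Q(h+\nu+\Lambda\psi_D).
\end{equation}

The map $(\theta,t)\mapsto\nabla h(\theta)+(h(\theta)+t)\theta$, $t>0$, parametrizes the complement of $\cC$ by the distance $t$, with Jacobian $\det(A_h+tI)$.
Hence, on $S^{k-1}$,
\begin{equation}
\label{Psi}
 -\Psi'(t)=\int_{S^{k-1}}\omega_{h+t}\det(A_h+tI)\,\dd\theta,\qquad\Psi(t)=1-Q(h+t).
\end{equation}
We now adjoin the remaining factors by (\ref{product}).
Each sphere $S_i$, with $a=0$, applies its factor in (\ref{lk}) with $\lambda=-\partial_t$.
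By Lemma \ref{lem:convex}, the torus applies the first factor in (\ref{lk}) in the limit $\Lambda\to\infty$.
Thus the right-hand side of (\ref{wall}) tends to $E(\nu)$.

For a general $\cC$, intersect it with large balls and smooth the support functions over the rotation group.
This gives sets of the above kind whose distance functions converge pointwise to that of $\cC$.
Their functions $\Psi_j$ converge to $\Psi$ on $(0,\infty)$.
By (\ref{Psi}), each $\Psi_j'$ is entire, and
\[
 |\Psi_j'(a+\sqrt{-1}\,b)|\le e^{b^2/2}(1+|b|/a)^{k-1}|\Psi_j'(a)|\qquad(a>0).
\]
Since $\int_0^\infty|\Psi_j'|\le1$, the $\Psi_j$ form a normal family on the right half-plane.
Hence $\Psi$ is analytic on $(0,\infty)$, and all derivatives converge.
By Fatou's lemma, (\ref{main}) passes to the limit.

For $k=1$ and $\cC=(-\infty,0]$, the same argument applies with $M=T'$ and $h=0$.
Other intervals follow by applying this case to $X_1$ and $-X_1$ and adding.
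This proves (i).

In (ii), apart from the case $k=1$, $\cC=\{0\}$, we have shown that $E(\nu)=1-Q(\nu)$ and that (\ref{main}) holds for $\nu>z$.
The function $1-Q(\nu)$ decreases strictly to $0$ on $[z,\infty)$.
No admissible function lies strictly below the constant $z$, so Proposition \ref{prop:room} gives $Q(z)\le0$ when all the radii exceed one.
By continuity in the radii, $Q(z)\le0$ in general.
Hence $\nu_\alpha$ exists and exceeds $z$.
In the remaining case, $E(\nu)=2(1-Q(\nu))$, and the conclusion follows by adding as before.
\end{proof}

\begin{remark}
The condition $R_i\ge1$ cannot be dropped.
On a sphere of odd dimension $d$ and radius $R<1$ in $\R^{d+1}$, the field $X(x)=\sqrt{1-R^2}\,\xi_0+\sum_{l=1}^{d+1}\xi_lx_l$ has unit variance and induces the metric.
Its excursion set is empty, a cap, or the whole sphere, with Euler characteristic $0$, $1$, $0$, respectively.
Hence, at every level,
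\[
 E(\nu)=\Pr(\max X>\nu)-\Pr(\min X>\nu)<\Pr(\max X>\nu).
\]
For $R=1$ and $\nu>0$, the same field gives equality in (\ref{main}).
\end{remark}

\subsection{Examples}

(1) Let $X$ be a smooth centered isotropic Gaussian field of unit variance on the unit sphere $S^2$, and let $w_l$ be the variance of its component of degree $l$.
It induces the metric of a sphere of radius $\sqrt\gamma$, where $\gamma=\sum_lw_l\,l(l+1)/2$.
If $w_0=0$, then $\gamma\ge1$.
For $X$, and for two independent copies $X_1,X_2$, Theorem \ref{thm:main}(ii) gives
\begin{align*}
 \Pr(\max X>\nu)&\le2(1-\Phi(\nu))+2\gamma\nu\phi(\nu),\\
 \Pr\bigl(\max(X_1^2+X_2^2)>\nu^2\bigr)&\le2\{1+\gamma(\nu^2-1)\}e^{-\nu^2/2}.
\end{align*}
Each inequality holds beyond the last level at which its right-hand side equals one.

(2) Let $X$ be a smooth centered stationary Gaussian field of unit variance on a periodic cube of side $L$, with gradient covariance $\gamma I_d$.
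If $L\sqrt\gamma\ge2\pi$, then, again beyond the last level at which the right-hand side equals one,
\[
 \Pr(\max X>\nu)\le L^d\Bigl(\frac\gamma{2\pi}\Bigr)^{d/2}H_{d-1}(\nu)\phi(\nu).
\]
In the notation of \cite{KMI:2026}, the right-hand side is $(-1)^dL^d\int_\nu^\infty F_d(v;-1)\,\dd v$.

(3) Let $T=D$ be a convex set in the plane, and let $p_k$ be the density of the $\chi_k$ distribution.
Under (\ref{lip}), for $\nu\ge z_{2,k}=\{(2k-1+\sqrt{8k-7})/2\}^{1/2}$,
\[
 \Pr\Bigl(\max_D\sum_{l=1}^kX_l^2>\nu^2\Bigr)
 \le\Pr(\chi_k>\nu)+\Bigl\{\frac{V_1(D)}{\sqrt{2\pi}}+\frac{V_2(D)}{2\pi}\Bigl(\nu-\frac{k-1}\nu\Bigr)\Bigr\}p_k(\nu).
\]

\subsection{Comparison with the number density of critical points}

Let $X$ be a smooth centered Gaussian field of unit variance that induces the metric of $M$, and assume that the Kac-Rice formula holds for it.
Let $f_m(\nu)$ be the expected number density, at a given point, of its critical points of index $m$ and height $\nu$.
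The next proof is a continuous-time version of the method of interlacing polynomials \cite{MSS:2015}.

\begin{proposition}
\label{prop:lobes}
If exactly $m$ zeros of $t\mapsto P(tI)$, counted with multiplicity, are less than $\nu$, then
\[
 f_m(\nu)\ge(2\pi)^{-n/2}\phi(\nu)|P(\nu I)|.
\]
\end{proposition}

\begin{proof}
At the given point, $B=-\nabla^2X-XI$ is independent of $(X,\nabla X)$, and the Gauss equation states that $\E[B_{ab}B_{ce}-B_{ae}B_{cb}]=\E[\Xi_{ab}\Xi_{ce}-\Xi_{ae}\Xi_{cb}]$; see \cite[Section 12.2]{Adler-Taylor:2007}.
The derivatives of a determinant are skew-symmetric in the column indices.
By Wick's formula, it follows that
\begin{equation}
\label{gauss}
 \E[\det(A+sB)]=P(A,s).
\end{equation}
The Kac-Rice formula reads
\[
 f_m(\nu)=(2\pi)^{-n/2}\phi(\nu)\,\E\bigl[|\det(\nu I+B)|\,\1\{\nu I+B\mbox{ has }m\mbox{ positive eigenvalues}\}\bigr].
\]
We may assume $P(\nu I)\ne0$.
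Let $(B_t)_{0\le t\le1}$ be a matrix Brownian motion with $B_1$ distributed as $B$.
By (\ref{gauss}), $N_t=P(\nu I+B_t,\sqrt{1-t})$ is a continuous martingale with $N_1=\det(\nu I+B_1)$.
The polynomial $s\mapsto P((\nu-s)I+B_t,\sqrt{1-t})$ has only real zeros, and $m$ of them are positive at $t=0$.
This number cannot change before $N_t$ vanishes.
Stopping at the first zero gives $|N_0|=\E[|N_1|\1\{N_t\ne0\mbox{ for all }t\}]$, which proves the claim.
\end{proof}

Taking $m=n$ and integrating, we obtain for $\nu\ge z$
\[
 \Pr(\max X>\nu)\le1-Q(\nu)\le\E\bigl[\#\{\mbox{local maxima of }X\mbox{ above }\nu\}\bigr].
\]
Thus, on $M$, the new bound is at least as good as the Kac-Rice bound at every admissible level.

\appendix

\section{}

\subsection{Lowering a threshold}
\label{subsec:lowering}

This and the next two subsections prove Proposition \ref{prop:room}.
We begin by showing that, when a threshold can be lowered, this can be done with a controlled loss in $Q$.

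\begin{lemma}
\label{lem:lower}
For each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$ and $M$, with the following property.
Let $g\in\cA$, let $\Omega\subset M$ be compact, and let $t\ge0$ satisfy $Q(g)-C_\eta t\ge\eta$.
If $t=0$, or if some admissible function is less than $g-t$ on $\Omega$, then there is $g'\in\cA$ such that
\[
 g'\le g-t\ \mbox{ on }\Omega,\qquad Q(g')\ge Q(g)-C_\eta t.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:basic}(b) and (c), we can choose $C_\eta$ so that $\int\mu_G\le C_\eta$ for all $G\in\cA$ with $Q(G)\ge\eta/2$.
Assume $t>0$.
There are $t_1>t$ and a smooth $\psi\ge0$ vanishing on $\Omega$ such that $g+\psi-t_1$ has a strict admissible minorant on $M$.
For $0\le s\le t_1$, let $G_s\in\cA$ be the envelope of $g+\psi-s$.
Then $G_0\ge g$.

By (A1), $G_s(x)$ is concave and decreasing in $s$.
Hence $0\le G_s-G_{s+\Delta}\le C\Delta$ whenever $0\le s<s+\Delta\le t$, where $C$ does not depend on $s$ or $\Delta$.
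Since $G_{s+\Delta}+\Delta$ is admissible, $G_{s+\Delta}\le G_s-\Delta$.
Therefore $G_{s+\Delta}$ is also the envelope of $G_s-\Delta$, which has the strict minorant $G_{t_1}$.

Apply Lemma \ref{lem:cost} to $f=G_s-\Delta$, with $\delta$ a multiple of $\Delta$.
Its right-hand side is $O(\Delta^2)$ by (\ref{first}) and Lemma \ref{lem:basic}(c).
Together with Lemma \ref{lem:basic}(d), this gives
\[
 Q(G_s)-Q(G_{s+\Delta})\le\Delta\int_M\mu_{G_s}\,\dd x+O(\Delta^2).
\]
By induction along a fine uniform partition of $[0,t]$, the values $Q(G_s)$ stay above $\eta/2$, and $Q(G_t)\ge Q(g)-C_\eta t-O(\Delta)$.
Let $\Delta\to0$ and take $g'=G_t$.
\end{proof}

\subsection{Shrinking convex sublevel sets}

\begin{lemma}
\label{lem:shrink}
Let $F\in C^\infty(M)$ have minimum $0$, and put $\Omega_a=\{F\le a\}$.
Suppose that $a_0,\sigma>0$ satisfy
\begin{equation}
\label{barrier}
 A_{F-a}\succeq0\ \mbox{ on }\{F>a-3\sigma\}\qquad\mbox{for every }a\le a_0+\sigma.
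\end{equation}
If $g\in\cA$ and $Q(g)\ge4\eta>0$, then there is $g'\in\cA$ with $Q(g')\ge\eta$ and $g'\le g-\eta/C_\eta$ on $\Omega_{a_0}$.
\end{lemma}

\begin{proof}
Let $r_a(g)\in[0,\infty]$ be the supremum of the $t$ such that some admissible function is at most $g-t$ on $\Omega_a$.
By Lemma \ref{lem:lower}, it suffices to show that $r_{a_0}(g)>\eta/C_\eta$.
For $a\le\min(2\sigma,a_0)$, we have $r_a=\infty$ on all of $\cA$, because any positive multiple of $F-a-\sigma/2$ can be added.
We may thus assume $a_0>2\sigma$.

We first show that a slight shrinking of the domain permits lowering only at the price of a large drop in the interior.
Let $2\sigma\le a\le a_0$, $0<\delta\le\sigma/2$ and $t>0$.
If $G,G'\in\cA$ satisfy $G'\le G-t$ on $\Omega_{a-\delta}$ and $r_a(G)<t/3$, then
\begin{equation}
\label{drop}
 G(x)-G'(x)\ge\frac{\sigma t}{3\delta}\qquad\mbox{for some }x\mbox{ with }F(x)=a-\sigma.
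\end{equation}
To see this, put $b=t(a+\delta-F)/(3\delta)$.
By (\ref{barrier}), $G-b$ is admissible on $\{F>a-2\sigma\}$.
On $\{F=a-\delta\}$ we have $G-b>G'$.
If (\ref{drop}) fails, then $G'>G-b$ on $\{F=a-\sigma\}$.
The function equal to $G'$ on $\{F\le a-\sigma\}$, to $G-b$ on $\{F\ge a-\delta\}$, and to their maximum in between is then admissible.
It is at most $G-t/3$ on $\Omega_a$, a contradiction.

Now suppose that $r_{a_0}(g)\le\eta/C_\eta$.
Let $N$ be large, $\delta=(a_0-2\sigma)/N$ and $a_j=a_0-j\delta$.
Lemma \ref{lem:lower} with $t=(r_{a_0}(g)-\delta^2)_+$ gives $g_0\in\cA$ such that $g_0\le g$ on $\Omega_{a_0}$, $Q(g_0)\ge3\eta$ and $r_{a_0}(g_0)\le\delta^2$.
For $j=1,\ldots,N$, put
\[
 t_j=\min\bigl\{(r_{a_j}(g_{j-1})-\delta^2)_+,\sqrt\delta\bigr\},
\]
and obtain $g_j$ from Lemma \ref{lem:lower} by lowering $g_{j-1}$ by $t_j$ on $\Omega_{a_j}$.
We show by induction that this is possible, and that
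\begin{equation}
\label{induction}
 t_j<\sqrt\delta,\qquad r_{a_j}(g_j)\le\delta^2,\qquad t_1+\cdots+t_j\le C\delta^{1/(n+1)},
\end{equation}
with constants independent of $j$ and $N$.

Assume (\ref{induction}) up to $j-1$.
For small $\delta$, Lemma \ref{lem:lower} applies at step $j$, and $Q(g_i)\ge\eta$ for all $i\le j$.
Hence $\Phi^{-1}(\eta)\le g_i\le\max g$ on $\Omega_{a_i}$.

Consider an index $1\le i\le j$ with $t_i>3\delta^2$.
Then (\ref{drop}) applies to $G=g_{i-1}$, $G'=g_i$, $a=a_{i-1}$ and $t=t_i$.
It follows that $t_i\le C\delta$.
Thus $t_j<\sqrt\delta$ in either case, and $r_{a_j}(g_j)\le r_{a_j}(g_{j-1})-t_j\le\delta^2$.

For the same index $i$, a ball of fixed radius around the point $x$ of (\ref{drop}) lies in $\Omega_{a_i}$.
By (A3), $g_{i-1}-g_i$ is uniformly Lipschitz near $x$, and it is nonnegative on $\Omega_{a_i}$.
Therefore
\[
 C^{-1}(t_i/\delta)^{n+1}\le\int_{\Omega_{a_i}}(g_{i-1}-g_i)\,\dd x\le J_{i-1}-J_i,\qquad
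 J_i=\int_{\Omega_{a_i}}\bigl(g_i-\Phi^{-1}(\eta)\bigr)\,\dd x.
\]
The sequence $J_i$ is bounded and nonincreasing, so the sum of $(t_i/\delta)^{n+1}$ over these indices is bounded.
H\"older's inequality gives
\[
 t_1+\cdots+t_j\le3\delta^2N+C\delta N^{n/(n+1)}\le C\delta^{1/(n+1)}.
\]
This completes the induction.
But $a_N=2\sigma$, so $r_{a_N}=\infty$ and $t_N=\sqrt\delta$, contradicting (\ref{induction}).
\end{proof}

\subsection{Filling by hemispheres}
\label{subsec:filling}

We now prove Proposition \ref{prop:room}.
Renaming $\eta$, we assume $Q(g)\ge5\eta$.

Let $\wt M$ be the product of the spheres of dimension $n_i+1$ and radius $R_i$.
Objects on $\wt M$ carry a tilde.
Write its points as $(x_i\cos\theta_i,R_i\sin\theta_i)_{1\le i\le p}$ with $x\in M$, and put $y_i=\sin\theta_i$.
Then $M=\{y_1=\cdots=y_p=0\}$ is totally geodesic, and
\[
 \nabla^2y_i=-\kappa_iy_i\wt\Pi_i,\qquad|\nabla y_i|^2=\kappa_i(1-y_i^2).
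\]
At a point with all $|y_i|<1$, let $N=\sum\nabla y_i\nabla y_i^\top$, and let $A^\circ$ be the restriction of a symmetric form $A$ to the kernel of $N$.
Expanding the determinant, we see that
\[
 \Lambda^{-p}\wt P(A+\Lambda N-tI)\longrightarrow P(A^\circ-tI)\prod_i|\nabla y_i|^2\qquad(\Lambda\to\infty).
\]
Hence $n$ zeros converge and the others diverge.
By Lemma \ref{lem:cone}(a), the smallest zero is nondecreasing in $\Lambda$, so
\begin{equation}
\label{block}
 \tilde\ell(A+\Lambda N)\uparrow\ell(A^\circ)\qquad(\Lambda\uparrow\infty).
\end{equation}
In particular, $A\in\wt\Gamma$ implies $A^\circ\in\Gamma$.
Let $c_0=\min(1,\eta/C_\eta)$, where $C_\eta$ is the constant of Lemma \ref{lem:lower} for $\wt M$, and put $\tau=c_0/(2p+8)$.

\medskip
Step 1: extension to $\wt M$.
Choose $g_1=g*\rho+\tau$ with $g\le g_1\le g+2\tau$.
It is smooth, $\ell(A_{g_1})\ge\tau$, and $Q(g_1)\ge5\eta$.
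Take any smooth extension $\bar g$ of $g_1$ to $\wt M$, and set
\[
 \tilde g=\bar g+\psi,\qquad\psi=\sum_iu(y_i),\qquad u(y)=\sqrt{\tau^2+\Lambda^2y^2}.
\]
Since $0\le yu'(y)\le u(y)$,
\[
 A_\psi\succeq\sum_iu''(y_i)\nabla y_i\nabla y_i^\top+\bigl(1-\max_{i\ge1}\kappa_i\bigr)\psi I.
\]
As all $R_i>1$, there is $C_1$, independent of $\Lambda$, such that $A_{\tilde g}\in\wt\Gamma$ where $\psi\ge C_1$.
Where $\psi<C_1$, we have $|y_i|\le C_1/\Lambda$ and $u''(y_i)\ge\tau^2\Lambda^2/C_1^3$.
By (\ref{block}) and compactness, there is $\Lambda_0$ with $\tilde\ell(A_{\bar g}+\Lambda_0N)>0$ in a neighborhood of $M$.
Thus $\tilde g$ is admissible for large $\Lambda$.

We claim that $\wt Q(\tilde g)\to Q(g_1+p\tau)$ as $\Lambda\to\infty$.
Where $\max|y_i|>\Lambda^{-3/2}$, either $\tilde g\ge\Lambda/C$ or $|\nabla\tilde g|\ge\sqrt\Lambda/C$, while $A_{\tilde g}=O(\Lambda^2)$.
This region contributes $o(1)$ to (\ref{Q}).
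In the remaining region, $\psi=p\tau+o(1)$, $y_iu'(y_i)=o(1)$ and $u''(y_i)\to\infty$ uniformly.
There
\[
 \wt P(A_{\tilde g+t})=\bigl\{P(A_{g_1+p\tau+t})+o(1)(1+t)^{n+p}\bigr\}\prod_i\kappa_iu''(y_i),
\]
and the volume element is $(1+o(1))\,\dd x\prod_iR_i\,\dd y_i$.
Substitute $s_i=u'(y_i)/R_i$, whose Jacobian absorbs the last product.
For fixed $s$, the tangential part of $\nabla\tilde g$ tends to $\nabla g_1$, and the normal part tends to $s$ plus the normal gradient of $\bar g$.
The Gaussian factor in $s$ integrates to one, and dominated convergence proves the claim.
We fix $\Lambda$ so that $\tilde g$ is admissible and $\wt Q(\tilde g)\ge4\eta$.

\medskip
Step 2: lowering inside the hemispheres.
Let $0<\varepsilon<1$.
Round off the corner of $\max\{1-y,(p+1)(1-y/\varepsilon)\}$, which lies in $(0,\varepsilon)$.
This gives a smooth convex function $\Theta$ on $[-1,1]$, affine on $[-1,0]$, with $\Theta'<0$, $\Theta(1)=0$ and $a_0:=p\,\Theta(\varepsilon)<\Theta(0)$.
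For $F=\sum\Theta(y_i)$,
\[
 \nabla^2F\succeq-\sum_i\kappa_iy_i\Theta'(y_i)\wt\Pi_i.
\]
Fix $a_*\in(a_0,\Theta(0))$.
On $\{F\le a_*\}$ all $y_i$ are positive, so $\nabla^2F\succeq3\sigma I$ there for some $\sigma\in(0,a_*-a_0)$.
Let $a\le a_0+\sigma$.
On $\{F>a_*\}$, the number $F-a-\kappa_iy_i\Theta'(y_i)$ is positive if $y_i\ge0$.
If $y_i<0$, it is at least
\[
 \Theta(y_i)-y_i\Theta'(y_i)-a=\Theta(0)-a>0.
\]
Hence (\ref{barrier}) holds.
By Lemma \ref{lem:shrink}, Lemma \ref{lem:basic}(b) and smoothing, there is a smooth admissible function $G$ on $\wt M$ with
\begin{equation}
\label{inside}
 \Phi^{-1}(\eta)\le G\le\tilde g-c_0+\tau\qquad\mbox{on }\{\min_iy_i\ge\varepsilon\}.
\end{equation}
The bounds in (\ref{inside}) do not depend on $\varepsilon$.

\medskip
Step 3: return to $M$.
For $\varepsilon\le\sin\theta\le\sqrt\varepsilon$, let $G_\theta$ be the function on $M$ obtained from $G$ by setting all $\theta_i=\theta$.
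Differentiating along geodesics of $M$, we get
\begin{equation}
\label{slice}
 \frac{A_{G_\theta}}{\cos^2\theta}=A_G^\circ+G_\theta\tan^2\theta\,I+\tan\theta\sum_{i\ge1}\kappa_i\frac{\partial G}{\partial\theta_i}\Pi_i,
\end{equation}
and $A_G^\circ\in\Gamma$ by (\ref{block}).
Applying (A3) and (\ref{inside}) along the meridian toward $\theta_i=\pi/2$ gives $\partial G/\partial\theta_i\le C_2$, with $C_2\ge0$ independent of $\varepsilon$.
Since $\partial_\theta G_\theta=\sum_i\partial G/\partial\theta_i$, the number $\partial_\theta G_\theta-pC_2$ is nonpositive and is at most each $\partial G/\partial\theta_i$.
It is therefore at most each $\kappa_i\,\partial G/\partial\theta_i$.
Thus the matrix (\ref{slice}) belongs to
\[
 \Gamma+\bigl\{G_\theta\tan^2\theta+(\partial_\theta G_\theta-pC_2)\tan\theta\bigr\}I.
\]

Let $\bar G$ be the average of $G_\theta/\cos^2\theta$ with respect to the probability measure $2\cot\theta\,\dd\theta/\log(1/\varepsilon)$ on our range of $\theta$.
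The average of $\tan\theta\,\partial_\theta G_\theta$ is $O(1/\log(1/\varepsilon))$, because $G$ is bounded by (\ref{inside}).
The other terms in the braces are $O(\sqrt\varepsilon)$.
Since $\Gamma$ is convex, $g'=\bar G+\tau/2$ is admissible on $M$ for small $\varepsilon$.
On $M$ we have $\tilde g\le g+(p+2)\tau$, and $\tilde g$ is a fixed continuous function.
For small $\varepsilon$, (\ref{inside}) therefore gives
\[
 \Phi^{-1}(\eta)\le g'\le g+(p+4)\tau-c_0=g-c_0/2.
\]
This proves Proposition \ref{prop:room}. \qed

\subsection{The contribution of a convex set}

\begin{lemma}
\label{lem:convex}
Let $D$ be a convex body with smooth boundary, placed in a cubic torus $\mathbb T^q$ in which its closed $\pi$-neighborhood is embedded.
Put
\[
 \psi_D=1-\cos\bigl(\min\{\dist(\cdot,D),\pi\}\bigr).
\]
Then $\psi_D\in C^{1,1}$, $\psi_D\ge0$ and $A_{\psi_D}\succeq0$.
For $M_1=\mathbb T^q$ and $a=\Lambda\psi_D$, the right-hand side of (\ref{product}) tends, as $\Lambda\to\infty$, to
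\[
 \sum_{j=0}^q\frac{V_j(D)}{(2\pi)^{j/2}}(-1)^jm^{(j)}(0).
\]
\end{lemma}

\begin{proof}
Consider the point at distance $r\in(0,\pi)$ along the outer normal at $b\in\partial D$, and let $k_1,\ldots,k_{q-1}\ge0$ be the principal curvatures at $b$.
The volume element is $\prod_l(1+rk_l)\,\dd r\,\dd b$.
We have $|\nabla\psi_D|=\sin r$, and the eigenvalues of $\nabla^2\psi_D$ are $\cos r$ and $k_l\sin r/(1+rk_l)$.
This proves the first assertions.

On a torus, each $\Pi_i$ has rank one, so the determinant is affine in each $\xi_i$.
Hence $W_1(S,\lambda)=\det(S+\lambda I)=\sum_je_{q-j}(S)\lambda^j$, where $e_j$ is the $j$th elementary symmetric function of the eigenvalues.
The integral over $D$ gives the term $j=q$.
The points at distance at least $1$ from $D$ contribute $o(1)$, since $m$ and its derivatives have Gaussian decay.

For $0<r<1$, substitute $s=\Lambda\sin r$.
For fixed $s$ we have $r\to0$ and $a\to0$.
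The terms of $e_{q-j}(\nabla^2a)$ not containing the eigenvalue $\Lambda\cos r$ contribute $O(1/\Lambda)$.
By dominated convergence, the coefficient of $(-1)^jm^{(j)}(0)$ in the limit is, for $j<q$,
\[
 (2\pi)^{-q/2}\int_0^\infty s^{q-j-1}e^{-s^2/2}\,\dd s\int_{\partial D}e_{q-j-1}(k_1,\ldots,k_{q-1})\,\dd b.
\]
By Steiner's formula, the last integral is $V_j(D)$ times the area of the unit sphere in $\R^{q-j}$.
The coefficient is therefore $(2\pi)^{-j/2}V_j(D)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Adler-Taylor:2007}
R.~J. Adler and J.~E. Taylor.
\emph{Random Fields and Geometry}.
Springer, 2007.

\bibitem{Azais-Pham:2013}
J.-M. Aza\"is and V.-H. Pham.
The record method for two and three dimensional parameters random fields.
arXiv:1302.1017, 2013.

\bibitem{Azais-Wschebor:2008}
J.-M. Aza\"is and M.~Wschebor.
A general expression for the distribution of the maximum of a Gaussian field and the approximation of the tail.
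\emph{Stochastic Process. Appl.}, 118:1190--1218, 2008.

\bibitem{Bedford-Taylor:1976}
E.~Bedford and B.~A. Taylor.
The Dirichlet problem for a complex Monge-Amp\`ere equation.
\emph{Invent. Math.}, 37:1--44, 1976.

\bibitem{Berman-Boucksom:2010}
R.~Berman and S.~Boucksom.
Growth of balls of holomorphic sections and energy at equilibrium.
\emph{Invent. Math.}, 181:337--394, 2010.

\bibitem{Borcea-Branden:2010}
J.~Borcea and P.~Br\"and\'en.
Multivariate P\'olya-Schur classification problems in the Weyl algebra.
\emph{Proc. London Math. Soc.}, 101:73--104, 2010.

\bibitem{Garding:1959}
L.~G\aa rding.
An inequality for hyperbolic polynomials.
\emph{J. Math. Mech.}, 8:957--965, 1959.

\bibitem{KMI:2026}
S.~Kuriki, T.~Matsubara, and S.~Iso.
Expected number density of critical points of smooth Gaussian random fields in arbitrary dimensions.
arXiv:2607.23903, 2026.

\bibitem{Lieb-Sokal:1981}
E.~H. Lieb and A.~D. Sokal.
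A general Lee-Yang theorem for one-component and multicomponent ferromagnets.
\emph{Comm. Math. Phys.}, 80:153--179, 1981.

\bibitem{MSS:2015}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava.
Interlacing families II: Mixed characteristic polynomials and the Kadison-Singer problem.
\emph{Ann. of Math.}, 182:327--350, 2015.

\bibitem{Mercadier:2006}
C.~Mercadier.
Numerical bounds for the distributions of the maxima of some one- and two-parameter Gaussian processes.
\emph{Adv. in Appl. Probab.}, 38:149--170, 2006.

\bibitem{Mourtada:2023}
J.~Mourtada.
Universal coding, intrinsic volumes, and metric complexity.
arXiv:2303.07279, 2023.

\bibitem{Naiman:1986}
D.~Q. Naiman.
Conservative confidence bands in curvilinear regression.
\emph{Ann. Statist.}, 14:896--906, 1986.

\bibitem{Shearer:1985}
J.~B. Shearer.
On a problem of Spencer.
\emph{Combinatorica}, 5:241--245, 1985.

\bibitem{Takemura-Kuriki:2002}
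A.~Takemura and S.~Kuriki.
On the equivalence of the tube and Euler characteristic methods for the distribution of the maximum of Gaussian fields over piecewise smooth domains.
\emph{Ann. Appl. Probab.}, 12:768--796, 2002.

\bibitem{Taylor:2006}
J.~E. Taylor.
A Gaussian kinematic formula.
\emph{Ann. Probab.}, 34:122--158, 2006.

\bibitem{TTA:2005}
J.~E. Taylor, A.~Takemura, and R.~J. Adler.
Validity of the expected Euler characteristic heuristic.
\emph{Ann. Probab.}, 33:1362--1396, 2005.

\bibitem{Taylor-Worsley:2013}
J.~E. Taylor and K.~J. Worsley.
Detecting sparse cone alternatives for Gaussian random fields, with an application to fMRI.
\emph{Statist. Sinica}, 23:1629--1656, 2013.

\bibitem{Vitale:1996}
R.~A. Vitale.
The Wills functional and Gaussian processes.
\emph{Ann. Probab.}, 24:2172--2178, 1996.

\bibitem{Worsley:1994}
K.~J. Worsley.
Local maxima and the expected Euler characteristic of excursion sets of $\chi^2$, $F$ and $t$ fields.
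\emph{Adv. in Appl. Probab.}, 26:13--42, 1994.

\end{thebibliography}

\end{document}
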